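\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}[lemm]{Theorem}
\newtheorem{prop}[lemm]{Proposition}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rp}{\mathbb{R}_+}
\newcommand{\bD}{\bar D}
\newcommand{\bZ}{\bar Z}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\hDelta}{\widehat\Delta}
\newcommand{\hGamma}{\widehat\Gamma}
\newcommand{\pto}{\to_P}

\title{A Short Proof of Consistency for\\ Experiments in Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When suppliers in a marketplace compete for the same demand, a payment offered to one of them affects all the others. Wager and Xu showed that a platform can nevertheless consistently estimate the gradient of its mean-field utility from vanishingly small random perturbations of individual payments. Their proof differentiates the equilibrium of the finite market and controls these derivatives as the market grows. In this paper, we give a short, self-contained proof that never differentiates a finite-market equilibrium. One monotonicity inequality shows that the perturbed equilibrium converges. Because both arms of the experiment face that same equilibrium, the mean value theorem then identifies the limit of the regression coefficient. The argument proves the full theorem, and does not use the rates assumed in the original model.

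\medskip\noindent
\emph{Keywords}: experimental design, interference, mean-field limit, monotone fixed point.
\end{abstract}

\section{Introduction}

Randomized experiments in marketplaces are hard to interpret, because participants affect one another through supply and demand. Suppose that a delivery platform raises the pay of a random group of couriers, and sees more of them come to work. This overstates the effect of a raise for everyone, which would also leave each courier with fewer orders. \citet{WX} proposed correcting for this effect with a mean-field model. The platform offers each of $n$ suppliers a payment $p\pm\zeta_n$ with a random sign, regresses participation on the perturbation, and passes the coefficient through an explicit formula. Their main theorem (Section 4.1 of their paper) states that the output converges in probability to the gradient of the mean-field utility whenever $\zeta_n=\zeta n^{-\alpha}$ with $0<\alpha<1/2$. Our goal is to give an elementary proof of this theorem.

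\subsection{Consistency via a Shared Equilibrium}

The apparent difficulty is that the regression divides by $\zeta_n$, which suggests that the equilibrium must be tracked to within $o(\zeta_n)$. The original proof does so. It shows that the finite-market equilibrium has zero derivative in $\zeta$ at $\zeta=0$, and bounds its second derivative uniformly in $n$ \citep[Appendix B.4]{WX}. That step uses convergence of the derivative of the expected allocation, which is proved with a Stein identity for exponential families, Chernoff bounds and a Taylor expansion (Appendix B.3). The formula for the gradient is then obtained as a limit of finite-market gradients (Appendices A.3 and B.5).

None of these estimates is needed. Suppliers in both arms anticipate the \emph{same} deterministic allocation rate $q_n$, namely that of the perturbed market. If $f$ is their average choice function, the regression therefore estimates
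\[
\frac{f\big((p+\zeta_n)q_n\big)-f\big((p-\zeta_n)q_n\big)}{2\zeta_n}=q_nf'(\xi_nq_n),
\qquad\text{for some } \xi_n\in[p-\zeta_n,p+\zeta_n].
\]
The error in $q_n$ is never divided by $\zeta_n$, so it suffices that $q_n$ tend to its mean-field value $q$, however slowly. Moreover, $q_n$ is the fixed point of a non-increasing map $\Phi_n$, so that
\[
|q_n-q|\le|\Phi_n(q)-q|,
\]
and the right-hand side vanishes by the law of large numbers at the single point $q$. What remains is to differentiate one scalar equation, in which $n$ does not appear.

\subsection{Related Work}

The model, the estimator and the theorem are due to \citet{WX}, and theirs is the only earlier proof we know of. We keep several of its elementary ingredients: the covariance formula behind the regression, the chain rule calculation, and the final plug-in step. They also use monotonicity, for uniqueness of the equilibrium and for its convergence when $\zeta=0$. The simplification comes from applying monotonicity directly to the perturbed market, and then never comparing that market with an unperturbed finite one. No result of their paper is assumed below.

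Our tools are classical. Locating the zero of a monotone function from its pointwise values is the standard route to consistency of one-dimensional $Z$-estimators \citep[Lemma 5.10]{vdV}, and estimating derivatives by noisy symmetric differences of shrinking width goes back at least to \citet{KW}.

Local experimentation has since been developed for markets cleared by prices \citep{MKW}, for agents who compete for a limited treatment \citep{SW}, and for congested queues \citep{LJKW}. These papers prove consistency results for different models, in which the prices, thresholds or queue lengths that carry the interference are random.

\section{Model: A Centralized Market with Perturbed Payments}
\label{sec:model}

We use the model of \citet[Section 3]{WX}, with $n$ potential suppliers. Each of the three assumptions below is implied by the corresponding assumption there; see Remark \ref{rema:weaker}.

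\paragraph{Demand}
A global state $A$ takes values in a finite set $\mathcal A$. We write $\E_a$ and $\PP_a$ for expectation and probability given $A=a$. Given $A=a$, the demand $D\ge0$ is independent of the suppliers' payments and decisions, and satisfies $\E_a[D/n]=d_a$ and $\E_a[(D/n-d_a)^2]\to0$.

\paragraph{Payments}
Fix $p>0$ and $\zeta_n\in[0,p)$. Supplier $i$ is offered $P_i=p+\zeta_n\varepsilon_i$ per unit of demand served, where the $\varepsilon_i$ are independent uniform signs.

\paragraph{Matching}
Let $Z_i\in\{0,1\}$ indicate whether supplier $i$ is active, and let $T=\sum_{i=1}^nZ_i$. Given $D$ and $T$, an active supplier serves $\Omega(D,T)$ units of demand in expectation.

\begin{assu}
\label{ass:match}
The function $\Omega:\rp^2\to\rp$ is bounded, and non-increasing in its second argument. There is a smooth, concave, non-decreasing $\omega:\rp\to[0,1]$ with $\omega(0)=0$ such that $\Omega(d,t)-\omega(d/t)\to0$ as $\min(d,t)\to\infty$.
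\end{assu}

\paragraph{Supplier Choice}
Suppliers have private features $B_i$ that, given $A$, are i.i.d.\ and independent of the signs. If they anticipate an allocation rate $y\ge0$, they become active independently, with probabilities $f_{B_i}(P_iy)$. The market is in \emph{equilibrium} in state $a$ if this anticipation is correct:
\begin{equation}
\label{eq:equil}
y=\E_a[\Omega(D,T)].
\end{equation}

\begin{assu}
\label{ass:choice}
The functions $f_b:\rp\to[0,1]$ are non-decreasing and twice differentiable, and $|f_b''|\le K$ for some constant $K$.
\end{assu}

Taylor's formula on $[x,x+1]$ gives $0\le f_b'(x)\le1+K/2$. By dominated convergence, the average choice function $f_a(x)=\E_a[f_{B_1}(x)]$ is therefore continuously differentiable, with $f_a'(x)=\E_a[f_{B_1}'(x)]\ge0$.

\paragraph{Platform Utility}
The platform earns revenue $R(D,T)$. When every supplier is offered $p$, its expected utility per potential supplier is $u_a^{(n)}(p)=n^{-1}\E_a[R(D,T)-pT\Omega(D,T)]$.

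\begin{assu}
\label{ass:rev}
We have $R(d,0)=0$ and $R(d,t)=(r(d/t)-l(d,t))\,t$ for $t>0$, where $r$ is smooth with bounded derivative, and $l$ is bounded and tends to $0$ as $\min(d,t)\to\infty$.
\end{assu}

\subsection{The Mean-Field Limit}

The mean-field supply $\mu_a(p)$ is the positive solution of the balance equation
\begin{equation}
\label{eq:balance}
\mu=f_a\big(p\,\omega(d_a/\mu)\big).
\end{equation}
There is at most one, since the right-hand side is non-increasing in $\mu$. The mean-field allocation rate and utility are
\begin{equation}
\label{eq:utility}
q_a(p)=\omega\big(d_a/\mu_a(p)\big),\qquad
u_a(p)=\mu_a(p)\,\big[r\big(d_a/\mu_a(p)\big)-p\,q_a(p)\big].
\end{equation}
Throughout, $p$ is a payment at which $\mu_a(p)>0$ exists and $q_a(p)>0$ for every $a$; in particular, $d_a>0$. This is implicit in the original theorem, whose formulas divide by both quantities (Remark \ref{rema:domain}). Our first lemma shows that the perturbed market converges to this limit. All proofs are in Appendix \ref{app:main}.

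\begin{lemm}
\label{lem:equil}
Under Assumptions \ref{ass:match} and \ref{ass:choice}, for each $a$ and $n$, equation \eqref{eq:equil} has exactly one solution $q_a^{(n)}$. If $\zeta_n\to0$, then $q_a^{(n)}\to q_a(p)$ and, in equilibrium, $T/n\to\mu_a(p)$ in $\PP_a$-probability.
\end{lemm}

The case $\zeta_n=0$ confirms that $u_a(p)=\lim_nu_a^{(n)}(p)$. Indeed, $n^{-1}(R(D,T)-pT\Omega(D,T))$ then tends to $u_a(p)$ in probability, and it is uniformly integrable because it is bounded by a constant multiple of $1+D/n$.

\subsection{From Marginal Responses to Gradients}

The \emph{marginal response} $\Delta_a(p)=q_a(p)f_a'(p\,q_a(p))$ is the sensitivity of supply to the payment when the allocation rate is held fixed. To convert it into a utility gradient, write $h=r-p\,\omega$ and define
\begin{align}
\Upsilon(d,m,\delta)&=\delta\,\Big/\Big(1+\frac{p\,d\,\delta\,\omega'(d/m)}{m^2\,\omega(d/m)}\Big),
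\label{eq:Ups}\\
\Gamma(d,m,\delta)&=\Upsilon(d,m,\delta)\Big[h(d/m)-\frac dm\,h'(d/m)\Big]-m\,\omega(d/m).
\label{eq:Gam}
\end{align}

\begin{lemm}
\label{lem:grad}
Under Assumptions \ref{ass:match}--\ref{ass:rev}, $u_a$ is differentiable at $p$ with $u_a'(p)=\Gamma(d_a,\mu_a(p),\Delta_a(p))$, and $\Gamma$ is defined and continuous in a neighborhood of $(d_a,\mu_a(p),\Delta_a(p))$.
\end{lemm}

\section{Estimating Gradients via Local Experimentation}

We can now state the main result. Let $\bD=D/n$, $\bZ=T/n$ and $\be=n^{-1}\sum_i\varepsilon_i$. The estimator of \citet{WX} is
\begin{equation}
\label{eq:est}
\hGamma=\Gamma\big(\bD,\bZ,\hDelta\big),\qquad
\hDelta=\frac{\sum_{i=1}^n(Z_i-\bZ)(\varepsilon_i-\be)}{\zeta_n\sum_{i=1}^n(\varepsilon_i-\be)^2}.
\end{equation}
It may be given any value when a denominator vanishes; the proof shows that this has probability tending to zero.

\begin{theo}[\citealp{WX}]
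\label{thm:main}
Suppose that Assumptions \ref{ass:match}--\ref{ass:rev} hold and that the market is in equilibrium. Let $\zeta_n\to0$ and $\sqrt n\,\zeta_n\to\infty$, as is the case for $\zeta_n=\zeta n^{-\alpha}$ with $0<\zeta<p$ and $0<\alpha<1/2$. Then, for every $\epsilon>0$,
\[
\lim_{n\to\infty}\PP\Big[\big|\hGamma-u_A'(p)\big|>\epsilon\Big]=0.
\]
\end{theo}

\begin{rema}[Which conditions were dropped?]
\label{rema:weaker}
\citet{WX} require the errors in Assumptions \ref{ass:match} and \ref{ass:rev} to be $o(d^{-1/2}+t^{-1/2})$, and require $\PP_a[D/n\notin[d_a/2,2d_a]]=o(1/n)$. They also take $\Omega$ non-decreasing in $d$ and $\omega'(0)\le1$. We use none of these conditions. For example, Theorem \ref{thm:main} covers $\Omega(d,t)=\omega(d/t)+1/\log(e+t)$, where the error of the mean-field approximation is far larger than $n^{-\alpha}$.
\end{rema}

\begin{rema}[Degenerate markets]
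\label{rema:domain}
Positivity of $\mu_a(p)$ and $q_a(p)$ excludes no case in which the statement has a meaning. Without a positive solution of \eqref{eq:balance}, the ratio $d_a/\mu_a(p)$ in the target \eqref{eq:utility} is undefined. If $q_a(p)=0$, then either $d_a=0$, so that $D=0$ almost surely, or $\omega\equiv0$ by concavity. In both cases \eqref{eq:est} divides by zero almost surely.
\end{rema}

\section{Extensions and Limitations}

The same argument applies to the two further choice models of \citet[Section 5.1]{WX}, for which convergence to a mean-field limit was left as a conjecture. Suppose that supplier $i$ becomes active with probability $f_{B_i}(\beta(P_i)y)$, and that \eqref{eq:equil} is replaced by
\begin{equation}
\label{eq:general}
y=s\big(d_a/\E_a[\bZ]\big)\,\E_a[\Omega(D,T)],\qquad \E_a[\bZ]>0.
\end{equation}
Risk aversion is the case $s\equiv1$, and surge pricing is the case $\beta(p)=p$. The following result is not needed for Theorem \ref{thm:main}.

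\begin{prop}
\label{prop:general}
Suppose that Assumptions \ref{ass:match} and \ref{ass:choice} hold, with $\zeta_n$ as in Theorem \ref{thm:main}. Let $\beta,s:(0,\infty)\to(0,\infty)$, where $\beta$ is continuously differentiable and $s$ is continuous and non-decreasing. Suppose that $\mu,y^*>0$ satisfy $\mu=f_a(\beta(p)y^*)$ and $y^*=s(d_a/\mu)\,\omega(d_a/\mu)$. Then \eqref{eq:general} has a unique solution for all large $n$ and, given $A=a$,
\[
\bZ\pto\mu,\qquad \hDelta\pto\beta'(p)\,y^*f_a'\big(\beta(p)y^*\big).
\]
\end{prop}

Our method relies on interference acting through one number, with negative feedback. It does not directly cover several linked markets, or markets in which participation encourages further participation.

\section{Discussion}

Theorem \ref{thm:main} holds because the two arms of the experiment share an equilibrium, and that equilibrium converges. How little the experiment disturbs the market plays no role in consistency. It does matter for the cost of experimentation, which \citet{WX} bound in a separate theorem. We have not reproved that bound, their regret bound, or their auxiliary result that the derivatives of $u_a^{(n)}$ converge; none of these is part of Theorem \ref{thm:main} or is used in our proof.

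\begin{thebibliography}{9}

\bibitem[Kiefer and Wolfowitz(1952)]{KW}
J.~Kiefer and J.~Wolfowitz.
Stochastic estimation of the maximum of a regression function.
\emph{Annals of Mathematical Statistics}, 23(3):462--466, 1952.

\bibitem[Li et~al.(2023)]{LJKW}
S.~Li, R.~Johari, X.~Kuang, and S.~Wager.
Experimenting under stochastic congestion.
arXiv:2302.12093, 2023.

\bibitem[Munro et~al.(2025)]{MKW}
E.~Munro, X.~Kuang, and S.~Wager.
Treatment effects in market equilibrium.
\emph{American Economic Review}, 115(10):3273--3321, 2025.

\bibitem[Sahoo and Wager(2022)]{SW}
R.~Sahoo and S.~Wager.
Policy learning with competing agents.
arXiv:2204.01884, 2022.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}.
Cambridge University Press, 1998.

\bibitem[Wager and Xu(2021)]{WX}
S.~Wager and K.~Xu.
Experimenting in equilibrium.
\emph{Management Science}, 67(11):6694--6715, 2021.
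Section numbers refer to arXiv:1903.02124.

\end{thebibliography}

\appendix

\section{Proofs of Main Results}
\label{app:main}

We condition on $A=a$ throughout, and write $d$, $f$, $\mu$, $q$, $\Delta$ and $q_n$ for $d_a$, $f_a$, $\mu_a(p)$, $q_a(p)$, $\Delta_a(p)$ and $q_a^{(n)}$. Thus $\mu=f(pq)$, $q=\omega(d/\mu)$ and $\Delta=qf'(pq)$.

\subsection{Proof of Lemma \ref{lem:equil}}
\label{app:equil}

If suppliers anticipate the rate $y$, each is active with probability
\[
m_n(y)=\tfrac12f\big((p+\zeta_n)y\big)+\tfrac12f\big((p-\zeta_n)y\big).
\]
The active supply is then distributed as $X_n(y)=\sum_{i=1}^n\mathbf 1\{V_i\le m_n(y)\}$, where the $V_i$ are i.i.d.\ uniform on $[0,1]$ and independent of $D$. So \eqref{eq:equil} reads $y=\Phi_n(y)$, where
\[
\Phi_n(y)=\E\big[\Omega(D,X_n(y))\big]\ge0.
\]
The map $\Phi_n$ is continuous, being a polynomial in $m_n(y)$. It is non-increasing, because $X_n(y)$ is non-decreasing in $y$. Hence $g(y)=y-\Phi_n(y)$ is continuous, $g(0)\le0$, and $g(y')-g(y)\ge y'-y$ whenever $y'\ge y$. It follows that $g$ has exactly one zero $q_n$, and that
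\begin{equation}
\label{eq:residual}
|q_n-q|\le|g(q_n)-g(q)|=|\Phi_n(q)-q|.
\end{equation}

Now let $\zeta_n\to0$. Then $m_n(q)\to f(pq)=\mu$, so $X_n(q)/n\pto\mu>0$ by Chebyshev's inequality. Since also $D/n\pto d>0$, Assumption \ref{ass:match} gives $\Omega(D,X_n(q))\pto\omega(d/\mu)=q$. As $\Omega$ is bounded, $\Phi_n(q)\to q$, and so $q_n\to q$ by \eqref{eq:residual}. Finally, $m_n(q_n)\to f(pq)=\mu$, and Chebyshev's inequality gives $T/n\pto\mu$. \qed

\subsection{Proof of Lemma \ref{lem:grad}}

The function $G(m,v)=m-f(v\,\omega(d/m))$ is continuously differentiable on $(0,\infty)^2$ and vanishes at $(\mu,p)$. At that point, using $f'(pq)=\Delta/q$,
\begin{equation}
\label{eq:partials}
\partial_vG=-\Delta,\qquad
\partial_mG=1+\frac{p\,d\,\Delta\,\omega'(d/\mu)}{\mu^2\,\omega(d/\mu)}\ge1.
\end{equation}
By the implicit function theorem and uniqueness in \eqref{eq:balance}, $\mu_a$ is defined and differentiable near $p$, with $\mu_a'(p)=-\partial_vG/\partial_mG=\Upsilon(d,\mu,\Delta)$. Differentiating \eqref{eq:utility} then gives
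\[
u_a'(p)=\mu_a'(p)\Big[h(d/\mu)-\frac d\mu\,h'(d/\mu)\Big]-\mu\,\omega(d/\mu)=\Gamma(d,\mu,\Delta).
\]
By \eqref{eq:partials} and $\mu,q>0$, every denominator in \eqref{eq:Ups} and \eqref{eq:Gam} is positive at $(d,\mu,\Delta)$, so $\Gamma$ is defined and continuous nearby. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:thm}

Since $q_n$ is deterministic, the pairs $(Z_i,\varepsilon_i)$ are i.i.d.\ for each $n$. By the mean value theorem, there is a $\xi_n$ with $|\xi_n-p|\le\zeta_n$ such that
\[
\E[Z_1\varepsilon_1]=\tfrac12f\big((p+\zeta_n)q_n\big)-\tfrac12f\big((p-\zeta_n)q_n\big)=\zeta_n\,q_nf'(\xi_nq_n).
\]
By Chebyshev's inequality, $n^{-1}\sum_iZ_i\varepsilon_i=\E[Z_1\varepsilon_1]+O_P(n^{-1/2})$ and $\be=O_P(n^{-1/2})$. Therefore
\[
\hDelta=\frac{n^{-1}\sum_iZ_i\varepsilon_i-\bZ\be}{\zeta_n(1-\be^2)}
=\frac{q_nf'(\xi_nq_n)+O_P\big(1/(\sqrt n\,\zeta_n)\big)}{1-O_P(1/n)}
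\pto qf'(pq)=\Delta,
\]
because $q_n\to q$ by Lemma \ref{lem:equil} and $f'$ is continuous. We also have $\bZ\pto\mu$ by Lemma \ref{lem:equil}, and $\bD\pto d$. Lemma \ref{lem:grad} and the continuous mapping theorem now give $\hGamma\pto\Gamma(d,\mu,\Delta)=u_a'(p)$. Averaging over the finitely many states $a$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:general}}

In Appendix \ref{app:equil}, take instead $m_n(y)=\E[f(\beta(P_1)y)]$ and
\[
\Phi_n(y)=s\big(d/m_n(y)\big)\,\E\big[\Omega(D,X_n(y))\big],
\]
on the half-line where $m_n(y)>0$. For large $n$, this half-line contains a fixed neighborhood of $y^*$, because $f(\beta(p)y^*)>0$. Both factors of $\Phi_n$ are non-negative, continuous and non-increasing, so $g(y)=y-\Phi_n(y)$ is again continuous with $g(y')-g(y)\ge y'-y$ for $y'\ge y$. As before, $m_n(y^*)\to\mu$ gives $g(y^*)\to0$. Hence, for large $n$, $g$ has exactly one zero $y_n$, and $|y_n-y^*|\le|g(y^*)|\to0$. It follows that $m_n(y_n)\to\mu$ and $\bZ\pto\mu$. The limit of $\hDelta$ is obtained as in Appendix \ref{app:thm}, where the mean value theorem now gives $\E[Z_1\varepsilon_1]=\zeta_n\,\beta'(\xi_n)\,y_nf'(\beta(\xi_n)y_n)$. \qed

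\end{document}
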